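# Rough Bang-Bang Extremals: Cantor Sets of Switching Times and a Differentiable Shooting Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shooting method built on the rough stochastic Pontryagin maximum principle replaces expectations by averages over $M$ sample paths and then applies Newton's method. We ask what becomes of it when the controls are bang-bang. We consider smooth control-affine systems with box constraints and an optional fuel cost, driven by fractional Brownian motion with $H\in(1/3,1)$. We study normal extremals along which the noise acts on the switching functions at their zeros.

Near such extremals, the shooting function is almost surely of class $C^{1,\kappa}$ for some $\kappa>0$. For Brownian motion every $\kappa<1/2$ is allowed, and $1/2$ cannot be exceeded in general. Suppose also that the initial state has a density or satisfies a Hörmander condition. Then, almost surely, the Jacobian is invertible at every such solution of the shooting problem, so Newton's method converges locally and superlinearly. Yet each control component is either constant or switches on a Cantor set of Hausdorff dimension $1-H$. The second case can occur for all large $M$ even when the true optimal control switches once.

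## 1 Introduction and main results

Bang-bang controls arise when bounded actuators enter a system linearly, as in minimum-fuel guidance. For deterministic systems with finitely many regular switching times, the Pontryagin Maximum Principle (PMP) reduces the problem to finding a zero of a smooth shooting function. Accumulating switching times are an obstacle to this approach, and are commonly handled by regularization [ST].

Lew [L] proved a PMP for deterministic controls of rough differential equations (RDEs) driven by Gaussian rough paths, and derived from it a shooting method on $M$ sample paths. Bang-bang controls are among the motivations of [L], but its experiments use a quadratic control cost. In the bang-bang case, the sampled control is obtained by thresholding an average of $M$ rough signals. This average is typically as irregular as the noise, however large $M$ is.

*How often does the sampled control switch, and does Newton's method still have a derivative to work with?* Under the nondegeneracy conditions below, a control that switches at all switches uncountably often. Nevertheless, the derivative exists and is invertible.

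**Problem setting.** Let $U=[-1,1]^m$, $\lambda\ge0$ and $b(x,u)=b_0(x)+\sum_k u^kb_k(x)$ for $x\in\mathbb R^n$. Consider

$$
\begin{cases}\displaystyle\min_{u\in L^\infty([0,T],U)}\ \mathbb E\Big[\int_0^T\big(f(x_t)+\lambda|u_t|_1\big)dt+g(x_T)\Big]\\[2mm]
\text{subject to}\quad dx_t=b(x_t,u_t)\,dt+\sum_{j=1}^d\sigma_j(x_t)\,d\mathbf B^j_t,\qquad \mathbb E[h(x_T)]=0.\end{cases}\tag{OCP}
$$

**Assumption 1.1.** The signal $\mathbf B$ is the natural lift of a $d$-dimensional fractional Brownian motion (fBm) with $H\in(1/3,1)$, independent of $x_0$. The maps $b_k,\sigma_j,f,g,h$ are $C^\infty$. Either the terminal constraint is absent, or $\nabla h$ is surjective everywhere.

The *sampled problem* replaces expectations by averages over the first $M$ terms of an i.i.d. sequence $(x_0^i,B^i)$. Put $N=Mn$ and $z=(x^i,p^i)_{i\le M}\in\mathbb R^{2N}$, and define
$$\psi_k(z)=\frac1M\sum_ip^i\cdot b_k(x^i).$$
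An *extremal* is a solution on $[0,T]$ of the normal Pontryagin system

$$
\begin{aligned}
dx^i&=b(x^i,u)\,dt+\textstyle\sum_j\sigma_j(x^i)\,d\mathbf B^{ij},\\
dp^i&=\big(\nabla f(x^i)-\nabla_xb(x^i,u)^\top p^i\big)dt-\textstyle\sum_j\nabla\sigma_j(x^i)^\top p^i\,d\mathbf B^{ij},\\
u_t&\in\arg\max_{w\in U}\textstyle\sum_k\big(\psi_k(z_t)w^k-\lambda|w^k|\big)\quad\text{for a.e. }t.
\end{aligned}\tag{1.1}
$$

Its $k$-th *switching set* $S_k$ is the closure of $\{t\in(0,T):|\psi_k(z_t)|=\lambda\}$. We write $[\sigma,b]=\nabla b\,\sigma-\nabla\sigma\, b$.

**Definition 1.2 (Noncharacteristic extremal).** An extremal is *noncharacteristic* if, for all $k$ and $t\in[0,T]$,
$$|\psi_k(z_t)|=\lambda\quad\Longrightarrow\quad p^i_t\cdot[\sigma_j,b_k](x^i_t)\ne0\ \text{ for some }(i,j).$$

Only one of $Md$ numbers has to be nonzero. Every extremal is noncharacteristic if
$$\lambda>0\quad\text{and}\quad b_k(x)\in\operatorname{span}_j[\sigma_j,b_k](x)\ \text{ for all }x\text{ and }k\ge1.\tag{1.2}$$
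The spacecraft model of [L] with a fuel cost satisfies (1.2), see Section 6.

**Main contributions.** The first result concerns the flow of the discontinuous system (1.1).

**Theorem 1.3 (Differentiable extremal flow).** *Let Assumption 1.1 hold. There is $\kappa=\kappa(H)>0$ such that, for every $M$, almost surely:*

1. *The set $\mathcal O\subset\mathbb R^{2N}$ of initial values of noncharacteristic extremals is open.*
2. *Exactly one extremal starts from each $z_0\in\mathcal O$, and its control lies in $\{-1,0,1\}^m$ almost everywhere.*
3. *The map $z_0\mapsto z_T$ is locally $C^{1,\kappa}$ on $\mathcal O$, with invertible Jacobian.*

*If $H=1/2$, every $\kappa<1/2$ is admissible.*

The Jacobian solves the linear equation (4.2), in which local times of the switching functions replace the usual jumps at switching times. Let $\mathbf x_0=(x^i_0)_{i\le M}$. For $(\mathbf x_0,p_0)\in\mathcal O$ and a multiplier $\mathfrak p$, the shooting function of [L] is

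$$
F(p_0,\mathfrak p)=\Big(\frac1M\sum_ih(x^i_T),\ \big(p^i_T+\nabla g(x^i_T)-\nabla h(x^i_T)^\top\mathfrak p\big)_{i\le M}\Big).
$$

**Theorem 1.4 (Regular zeros and Cantor switching).** *Let Assumption 1.1 hold, together with one of the following:*

- *(D) The law of $x_0$ has a density.*
- *(H) The point $x_0$ is deterministic. For each $\bar u\in\{-1,0,1\}^m$, the fields $\sigma_j$ and their iterated brackets with $\sigma_1,\dots,\sigma_d,b(\cdot,\bar u)$ span $\mathbb R^n$ at $x_0$.*

*Then for every $M$, almost surely, every zero of $F$ with $(\mathbf x_0,p_0)\in\mathcal O$ has these properties:*

1. ***Newton's method.** The matrix $\nabla F$ is invertible. Newton's method started sufficiently close to the zero converges to it with order at least $1+\kappa$.*
2. ***Switching times.** Each $S_k$ is empty or a Cantor set. If an open interval $I$ meets $S_k$, then $S_k\cap I$ has Hausdorff dimension $1-H$, and $u^k$ is not a.e. constant on $I$.*

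Increasing the sample size does not remove the Cantor sets.

**Corollary 1.5 (Large samples).** *In Theorem 1.4, suppose that there is no terminal constraint and that $b_k,\sigma_j,f,g\in C_b^\infty$. Assume that no constant in $\{-1,0,1\}^m$ is optimal for (OCP). Assume also that every optimal control, with its state $x$ and pathwise adjoint $p$, satisfies for all $k$ and $t\in[0,T]$*
$$|\mathbb E[p_t\cdot b_k(x_t)]|=\lambda\quad\Longrightarrow\quad\mathbb P\big(p_t\cdot[\sigma_j,b_k](x_t)\neq0\text{ for some }j\big)>0.$$
*Then almost surely, for all large $M$, every optimal control of the sampled problem comes from a zero of $F$, and one of its components switches on a Cantor set of dimension $1-H$.*

**Connections to earlier work.**

- *Rough and sampled optimal control.* Maximum principles for rough systems appear in [DFG, L, FHTZ]. Sample average approximations of bang-bang or control-affine problems with uncertain parameters are studied in [MW, AMS]. We know of no earlier result on the differentiability of the bang-bang shooting function, or on the dimension of the switching set, under sampled rough noise.
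- *Chattering.* Generic deterministic single-input time-optimal controls are smooth outside a countable set [BS]. Adapted bang-bang feedback laws [Be] can switch on a Brownian zero set. Our controls anticipate the noise, since $p_0$ depends on all the sample paths. Stopping-time arguments therefore do not apply to them directly.
- *Discontinuous drifts.* For Brownian noise, Definition 1.2 corresponds to the non-parallelity condition of [LS], and local times appear in flow derivatives in [At, AP]. Path-by-path well-posedness is known for elliptic fractional noise with Hölder drift [DG], and for Brownian rough paths with integrable drift [HL]. Fractional equations with a sign drift are treated in [SM]. System (1.1) is discontinuous and typically degenerate, and we need its derivative for all initial values at once.
- *Local times.* Local times of fractional differential equations are studied in [LO, SSV], and their behavior under arbitrary regular perturbations in [BB, RT]. Section 3 proves the uniform estimates that we need.

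**Sketch of proof and paper outline.** Section 2 collects known facts. Section 3 gives local time estimates that are uniform over controls, so that anticipation is harmless. Section 4 uses them to differentiate the flow, and shows that for a fixed initial value the local time charges every neighborhood of every interior zero. Section 5 transfers this property to the zeros of $F$ by Sard's theorem and Cameron–Martin shifts. Section 6 gives examples.

## 2 Preliminaries

We write $X_{s,t}=X_t-X_s$. Constants $C$ may depend on the sample path and on an arbitrarily small $\varepsilon>0$, and both may change from line to line.

From here through Section 5.2, $B=(B^1,\dots,B^M)$ is the stacked fBm in $\mathbb R^{Md}$. Fix $\alpha\in(1/3,1/2)$ with $\alpha<H<2\alpha$, and put $\theta=2\alpha$. The lift $\mathbf B$ is the $\alpha$-Hölder limit of the lifts of dyadic piecewise linear interpolations. This construction commutes with time reversal and with smooth shifts.

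### 2.1 Rough differential equations

Let $V_0,\dots,V_K$ and $W=(W_j)_{j\le Md}$ be $C_b^\infty$ vector fields on $\mathbb R^{2N}$. Fix smooth paths $\pi_1,\dots,\pi_N$ in $\mathbb R^{Md}$ that vanish near $0$. Let $E$ be the Banach space of continuous paths in $\mathbb R^K$ of finite $3/2$-variation that start at $0$. For $\xi=(z_0,c)\in\mathbb R^{2N}\times\mathbb R^N$ and $Y\in E$, let $\Gamma(\xi,Y)$ be the solution from $z_0$ of

$$
dz=V_0(z)\,dt+\sum_{l=1}^KV_l(z)\,dY^l+W(z)\,d(\mathbf B+c\cdot\pi).\tag{2.1}
$$

We use three facts from [FV, Chapters 10–11, in particular Theorem 11.6] and [FH, Chapters 5 and 8].

- **(R1)** If $Y$ is Lipschitz, then $|z_{s,t}-W(z_s)B_{s,t}|\le C|t-s|^\theta$, uniformly for bounded $c$ and bounded Lipschitz constants.
- **(R2)** The map $\Gamma$, with values in the paths of finite $1/\alpha$-variation, is $C^2$ and Lipschitz on bounded sets. It is causal, and its derivative solves the linearized equation.
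- **(R3)** Time-reversed solutions solve the reversed equation. For $H=1/2$, rough integrals of adapted controlled paths agree with Stratonovich integrals.

We also use the interpolation inequality
$$\|Y\|_{3/2\text{-var}}\le\|Y\|_{1\text{-var}}^{2/3}\,(2\|Y\|_\infty)^{1/3}.\tag{2.2}$$

### 2.2 Fractional Brownian motion

Fix $0<\gamma<(1-H)/(2H)$.

- **(F1)** A scalar fBm on $[0,1]$ has an occupation density $\ell$ for which $\|\ell\|_\infty+[\ell]_{C^\gamma}$ has moments of all orders. Indeed, $\|\ell(y)-\ell(y')\|_{L^k(\Omega)}\le C_k|y-y'|^{\gamma'}$ for all $k$ and $0<\gamma'<(1-H)/(2H)$ by [X, Section 2]. Apply Kolmogorov's criterion on unit intervals and sum, using the Gaussian tail of the range.
- **(F2)** In the Mandelbrot–Van Ness representation by a Brownian motion $\mathcal W$ with filtration $(\mathcal F_t)$, we have $B_{s,s+t}=R^s_t+D^s_t$. Here $R^s_t=c_H\int_0^t(t-r)^{H-1/2}d\mathcal W_{s+r}$, and $D^s$ is $\mathcal F_s$-measurable. Both terms have versions continuous in $(s,t)$, so the decomposition holds at bounded stopping times.
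- **(F3)** Smooth paths vanishing near $0$ belong to the Cameron–Martin space. Shifts by such paths therefore preserve null sets.

## 3 Local times and error bounds

For $A\ge1$, let $\mathcal K_A$ be the set of paths $\varphi:[0,T]\to\mathbb R$ for which there are vectors $a_s$ with

$$
|\varphi_{s,t}-a_s\cdot B_{s,t}|\le A|t-s|^\theta,\qquad|a_s|\le A,\qquad|\varphi_s|+|a_s|\ge4/A\qquad(0\le s\le t\le T).
$$

No adaptedness is required.

### 3.1 Bounds on short intervals

A dyadic interval of $[0,T]$ has length $\delta=T2^{-j}$. For each such $\delta$, fix a $\delta$-net $\mathcal E_\delta$ of the unit sphere of $\mathbb R^{Md}$ whose size is polynomial in $1/\delta$.

**Lemma 3.1 (Linearization).** *Almost surely, the following holds for all $A$ and $\varepsilon$. If $\varphi\in\mathcal K_A$ and $Q=[s,s+\delta]$ is dyadic with $|\varphi_s|\le3/A$, there is a path $\varphi^Q$ on $Q$ with occupation density $\ell_Q$ such that*

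$$
\sup_Q|\varphi-\varphi^Q|\le C\delta^\theta,\qquad\|\ell_Q\|_\infty\le C\delta^{1-H-\varepsilon},\qquad[\ell_Q]_{C^\gamma}\le C\delta^{1-H-H\gamma-\varepsilon}.\tag{3.1}
$$

*The constant does not depend on $\varphi$ or $Q$. Moreover, for small $\delta$ and every unit vector $e$, the oscillation of $e\cdot B$ on each dyadic interval of length $\delta$ is at least $\delta^{H+\varepsilon}$.*

*Proof.* By scaling, (F1) and the Borel–Cantelli lemma, the last two bounds in (3.1) hold for the occupation densities of all the paths $t\mapsto e\cdot B_{s,t}$ on $Q$, with $e\in\mathcal E_\delta$. Since $1/A\le|a_s|\le A$, we can take $\varphi^Q_t=\varphi_s+|a_s|\,e\cdot B_{s,t}$, where $e\in\mathcal E_\delta$ is nearest to $a_s/|a_s|$.

A path on $Q$ with occupation density $\ell$ has oscillation at least $\delta/\|\ell\|_\infty$. This proves the last claim for net vectors. Passing to a general unit vector costs $O(\delta^{1+\alpha})$. ∎

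Since $\theta>H$, the last claim implies that a controlled path vanishing on an interval has zero Gubinelli derivative there. This is the true roughness property of [FS].

### 3.2 Bounds on long intervals

Write $\operatorname{occ}(I,y,r)=\operatorname{Leb}\{t\in I:|\varphi_t-y|\le r\}$.

**Proposition 3.2 (Uniform local times).** *There are $\kappa_0,\kappa_2\in(0,1)$ and $\nu\in(H,\theta)$, depending only on $H$, such that the following holds almost surely. Each $\varphi\in\mathcal K_A$ has an occupation density $L(I,y)$ at levels $|y|\le1/A$, on every interval $I\subset[0,T]$. Uniformly over $\mathcal K_A$,*

$$|L(I,y)-L(I,y')|\le C|y-y'|^{\kappa_0},\qquad L(I,y)\le C|I|^{1-H-\varepsilon},\tag{3.2}$$

$$\Big|L(I,y)-\frac{\operatorname{occ}(I,y,r)}{2r}\Big|\le C|I|^{1-H+\kappa_2}\qquad\text{for small }|I|\text{ and }0<r\le|I|^\nu.\tag{3.3}$$

*The zero set of $\varphi$ has Hausdorff dimension at most $1-H$.*

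*Proof.* Let $|y|\le2/A$. Call a dyadic interval of length $\delta$ *active* if $|\varphi-y|\le\delta^H$ somewhere on it. Then $|\varphi-y|\le C_1\delta^{H-\varepsilon}$ on the whole interval, so Lemma 3.1 applies to it when $\delta$ is small.

*Step 1: Counting active intervals.* Define
$$\Theta(r)=\sup_{\varphi\in\mathcal K_A,\ |y|\le2/A,\ I}\ \frac{\operatorname{occ}(I,y,r)}{r|I|^{1-H}}\le\frac{T^H}r.$$
If $|I|\ge\delta$, the active intervals meeting $I$ lie in an interval of length at most $3|I|$. Their number is therefore at most
$$C\delta^{H-1-\varepsilon}\,\Theta(C_1\delta^{H-\varepsilon})\,|I|^{1-H}.\tag{3.4}$$

For small $r$, choose a dyadic $\delta\in[r^{1/\theta},2r^{1/\theta})$. Only active intervals contribute to $\operatorname{occ}(I,y,r)$. By (3.1), each contributes at most $Cr\delta^{1-H-\varepsilon}$. There are three cases.

- If $|I|\ge\delta$, the ratio defining $\Theta(r)$ is at most $C\delta^{-2\varepsilon}\Theta(C_1\delta^{H-\varepsilon})$ by (3.4).
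- If $r^{1/H}\le|I|<\delta$, cover $I$ by two dyadic intervals of length in $[|I|,2|I|)$. The same use of (3.1) bounds the ratio by $C|I|^{-\varepsilon}\le Cr^{-\varepsilon/H}$.
- If $|I|<r^{1/H}$, the ratio is at most $|I|^H/r\le1$.

Thus $\beta=\limsup_{r\to0}\log^+\Theta(r)/\log(1/r)\in[0,1]$ satisfies
$$\beta\le\max\{\varepsilon/H,\ (2\varepsilon+\beta H)/\theta\}.$$
Letting $\varepsilon\to0$ gives $\beta=0$, because $H<\theta$. Consequently, for small $r$ and for small $\delta\le|I|$,

$$
\operatorname{occ}(I,y,r)\le Cr^{1-\varepsilon}|I|^{1-H},\qquad\#\{\text{active intervals meeting }I\}\le C\delta^{H-1-\varepsilon}|I|^{1-H}.\tag{3.5}
$$

The second bound proves the claim on dimension.

*Step 2: Second differences.* By (3.5), the function $\Phi_I(y)=\operatorname{Leb}\{t\in I:\varphi_t\le y\}$ is continuous for $|y|\le2/A$. Set
$$\mu=\frac{\theta+H\gamma}{1+\gamma}\in(H,\theta),\qquad\kappa_1=\frac\theta\mu-1\in(0,1),$$
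and choose a dyadic $\delta\in[r^{1/\mu},2r^{1/\mu})$. Split $I$ into dyadic intervals of length $\delta$ and at most two shorter pieces.

Inactive intervals do not contribute to $\Phi_I(y+r)-2\Phi_I(y)+\Phi_I(y-r)$. By (3.1), an active interval $Q$ contributes at most
$$C\delta^\theta\|\ell_Q\|_\infty+r^{1+\gamma}[\ell_Q]_{C^\gamma}\le C\delta^{\theta+1-H-\varepsilon}.$$
We use (3.5) both to count these intervals and to bound the two shorter pieces. This gives

$$
|\Phi_I(y+r)-2\Phi_I(y)+\Phi_I(y-r)|\le Cr^{1-\varepsilon}\big(|I|^{1-H}r^{\kappa_1}+r^{(1-H)/\mu}\big).\tag{3.6}
$$

*Step 3: Conclusion.* Since $1-H\ge\theta-\mu$, the right side of (3.6) is $O(r^{1+\kappa_0})$ with $\kappa_0=\kappa_1/2$. By Zygmund's criterion [St, Chapter V], a bounded continuous function with such second differences is $C^{1,\kappa_0}$ on interior intervals, with a corresponding bound on its norm. Put $L(I,\cdot)=\Phi_I'$. This proves the first part of (3.2).

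Telescoping (3.6) over $r/2,r/4,\dots$ shows that both one-sided difference quotients of $\Phi_I$ with step $r$ differ from $L(I,y)$ by at most
$$Cr^{-\varepsilon}\big(|I|^{1-H}r^{\kappa_1}+r^{(1-H)/\mu}\big).$$
Any $\nu\in(\mu,\theta)$ now gives (3.3). Finally, (3.3) with $r=|I|^\nu$ and (3.5) give the second part of (3.2) for short intervals. It extends to all intervals by additivity. ∎

The set function $L(\cdot,0)$ defines a measure $dL$ without atoms, carried by $\{\varphi=0\}$.

### 3.3 A lower bound after a stopping time

The next proof selects good scales, in the spirit of [T].

**Lemma 3.3 (Occupation after a stopping time).** *Let $\tau\le T$ be a stopping time, $e$ an $\mathcal F_\tau$-measurable unit vector, and $\nu'>H$. Almost surely,*
$$\limsup_{\delta\to0}\ \delta^{-(1-H+\nu')}\operatorname{Leb}\{t\in[0,\delta]:|e\cdot B_{\tau,\tau+t}|\le\delta^{\nu'}\}>0.$$

*Proof. Step 1: Good scales.* Extend $B$ to $\mathbb R$ and put
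$$\Sigma_k(t)=\sum_{j=1}^k2^{jH}\sup\{|B_{r,r'}|:|r-t|,|r'-t|\le2^{1-j}\}.$$
Its mean is a constant times $k$. It is a supremum of Gaussian sums $\sum_jX_j$, where $X_j=2^{jH}e_j\cdot B_{r_j,r_j'}$ and $|e_j|=1$. The covariance of fBm gives
$$|\mathbb E X_jX_{j'}|\le C2^{-|j-j'|\min(H,1-H)},$$
so these sums have variance at most $Ck$. By Gaussian concentration, $\mathbb P(\Sigma_k(t)>C'k)\le4^{-k}$ for a deterministic $C'$. A union bound over $t\in2^{-k}\mathbb Z\cap[0,T]$ and the Borel–Cantelli lemma yield
$$\limsup_k\ \sup_{s\le T}\ \frac1k\sum_{j\le k}2^{jH}\sup_{t\le2^{-j}}|B_{s,s+t}|\le C'.$$

Write $B_{\tau,\tau+t}=R_t+D_t$ as in (F2). The corresponding averages for $R$ have constant mean, so their lower limit is finite by Fatou's lemma. Hence, almost surely,
$$\liminf_j\ 2^{jH}\sup_{t\le2^{-j}}|D_t|<\infty.\tag{3.7}$$

*Step 2: A zero-one law.* The process $R$ is independent of $\mathcal F_\tau$, so we may freeze $e$ and a path $D$ satisfying (3.7). Take $\delta=2^{-j}$ along a subsequence on which the quantity in (3.7) is bounded. Put $\rho=\delta^{\nu'-H}$ and
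$$Z_\delta=\rho^{-1}\operatorname{Leb}\{s\in[\tfrac12,1]:|\delta^{-H}e\cdot(R_{\delta s}+D_{\delta s})|\le\rho\}.$$
The Gaussian variables in this expression have bounded means and variances comparable to $1$. Thus $\mathbb EZ_\delta$ is bounded below.

Given the past up to $s<s'$, the variable at $s'$ has conditional variance a constant times $(s'-s)^{2H}$. Therefore
$$\mathbb EZ_\delta^2\le C\iint|s-s'|^{-H}ds\,ds'\le C.$$
By the Paley–Zygmund inequality and Fatou's lemma, $\limsup Z_\delta>0$ with positive probability. This event lies in the germ field of $\mathcal W_{\tau+\cdot}-\mathcal W_\tau$, so it has probability one by Blumenthal's law. ∎

## 4 Switched rough differential equations

Let $q_1,\dots,q_K\in C_b^\infty(\mathbb R^{2N})$. A *solution* of the switched equation is a path $z=\Gamma(\xi,Y)$, where $Y=\int_0^\cdot v\,dt$, $v_t\in[-1,1]^K$, and

$$
v^l_t=\operatorname{sgn}\varphi^l_t\quad\text{for a.e. }t\text{ such that }\varphi^l_t:=q_l(z_t)\ne0.\tag{4.1}
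$$

It is *noncharacteristic* if $a^l_t:=\nabla q_l(z_t)W(z_t)$ is nonzero whenever $\varphi^l_t=0$. By (R1) and compactness, each $\varphi^l$ then belongs to some $\mathcal K_A$. Let $dL^l$ be its local time measure at $0$.

### 4.1 Existence, uniqueness and differentiability

**Proposition 4.1 (Flow of the switched equation).** *Almost surely, a solution exists for every $\xi$. The set of $\xi$ admitting a noncharacteristic solution is open. On this set the solution is unique, $\xi\mapsto v\in L^1$ is locally Lipschitz, and $\xi\mapsto z$ is locally $C^{1,\kappa}$ with $\kappa=\kappa_0/12$. For $c=0$, the matrix $J_t=\partial z_t/\partial z_0$ solves*

$$
dJ=\Big(\nabla V_0+\sum_lv^l\nabla V_l\Big)J\,dt+\sum_j\nabla W_j\,J\,d\mathbf B^j+2\sum_lV_l\,\nabla q_l\,J\,dL^l,\qquad J_0=\mathrm{Id},\tag{4.2}
$$

*with coefficients evaluated at $z_t$.*

*Proof. Step 1: Existence.* Let $z^{(k)}$ solve the smooth equation with $v^l=\tanh(kq_l(z))$. Along a subsequence, the inputs converge weakly-$*$ to some $v$. By (2.2), their integrals converge in $E$. By (R2), $z^{(k)}$ converges uniformly to $\Gamma(\xi,\int v)$, and (4.1) follows.

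*Step 2: Uniqueness and stability.* Let $z$ be noncharacteristic. Let $z'$ be any solution with parameter $\xi'$, where $\varrho=|\xi'-\xi|\le1$. By (3.2),
$$\operatorname{Leb}\{t\in I:|\varphi^l_t|\le r\}\le Cr|I|^{(1-H)/2}\qquad\text{for all }r\ge0,$$
the case $r>1/A$ being trivial.

Put $\Delta(t)=\int_0^t|v-v'|$. By (R2) and causality, $\sup_{[0,t]}|z-z'|\le C(\varrho+\Delta(t))$. Moreover, $v^l$ and $v'^l$ can differ only where $|\varphi^l|\le|\varphi^l-\varphi'^l|$. Therefore
$$\Delta(t)-\Delta(s)\le C|t-s|^{(1-H)/2}\big(\varrho+\Delta(t)\big).$$
Iterating over a sufficiently fine partition gives $\Delta(T)\le C\varrho$. By (R2), $z'-z=O(\varrho)$ in the $1/\alpha$-variation norm.

This proves uniqueness. It also shows that solutions with nearby parameters are noncharacteristic, with a common $A$. All constants below are thus uniform for $\xi,\xi'$ in a small ball.

*Step 3: Linearizing the sign.* Fix $l$, drop it from the notation, and put $w=\varphi'-\varphi$. The supremum and the $3$-variation of $w$ are $O(\varrho)$. Hence $[0,T]$ can be cut into at most $k+1$ intervals on which $w$ oscillates by at most $C\varrho k^{-1/3}$.

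For a small constant $y$ and any interval $I$, (3.2) gives
$$\int_I\big(\operatorname{sgn}(\varphi+y)-\operatorname{sgn}\varphi\big)dt=2\int_{-y}^0L(I,y')\,dy'=2yL(I,0)+O(|y|^{1+\kappa_0}).$$
On each interval of the partition, bound $w$ by its minimum and maximum and use the monotonicity of $\operatorname{sgn}$. With $k=\lceil\varrho^{-3\kappa_0/4}\rceil$, we obtain
$$\sup_t\Big|Y'_t-Y_t-2\int_0^tw\,dL\Big|\le C\big(\varrho k^{-1/3}+k\varrho^{1+\kappa_0}\big)\le C\varrho^{1+\kappa_0/4}.$$
The path inside the absolute value has total variation $O(\varrho)$. By (2.2), its norm in $E$ is $O(\varrho^{1+\kappa})$.

*Step 4: Solving the linearized equation.* For a continuous path $X$, define $(\mathcal LX)^l=2\int_0^\cdot\nabla q_l(z)X\,dL^l$. Step 3 and (R2) give
$$Y'-Y=\mathcal L(z'-z)+O(\varrho^{1+\kappa}),$$
$$z'-z=\Gamma_\xi(\xi'-\xi)+\Gamma_Y(Y'-Y)+O(\varrho^2).$$
Let $\bar L=\sum_lL^l$. By causality, the operator $\mathcal A=\mathcal L\Gamma_Y$ on $E$ satisfies
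$$\|\mathcal AX\|_{3/2\text{-var};[0,t]}\le C\int_0^t\|X\|_{3/2\text{-var};[0,s]}\,d\bar L_s.$$
As $\bar L$ is continuous, $\|\mathcal A^k\|\le(C\bar L_T)^k/k!$. So $\mathrm{Id}-\mathcal A$ has a uniformly bounded inverse, and
$$z'-z=\mathcal J(\xi)(\xi'-\xi)+O(\varrho^{1+\kappa}),\qquad\mathcal J=\Gamma_\xi+\Gamma_Y(\mathrm{Id}-\mathcal A)^{-1}\mathcal L\Gamma_\xi.$$
Apply this expansion to the three pairs among $\xi$, $\xi'$ and $\xi'+\varrho e$, where $|e|=1$. It follows that $\mathcal J(\xi')-\mathcal J(\xi)=O(\varrho^\kappa)$. Finally, $\mathcal J=\Gamma_\xi+\Gamma_Y\mathcal L\mathcal J$, which gives (4.2) by (R2). ∎

Equation (4.2) is a linear RDE driven by $\mathbf B$ and continuous paths of bounded variation. Thus $J_t$ is invertible. By variation of constants, the derivative of $z_t$ along a shift $\pi$ of the noise is
$$J_t\int_0^tJ_s^{-1}W(z_s)\,d\pi_s.\tag{4.3}$$

For the rest of this section, take $c=0$ and let $\bar z=\limsup_kz^{(k)}$, componentwise. This process is adapted and jointly measurable in $(z_0,B)$. It is continuous by (R1). Steps 1–2 also apply on every $[0,t]$, so $\bar z$ agrees with any solution for as long as that solution is noncharacteristic.

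### 4.2 The Brownian exponent

**Proposition 4.2.** *Let $H=1/2$ and $\kappa<1/2$. Almost surely, $z_0\mapsto J_T$ is locally $\kappa$-Hölder on the set of noncharacteristic initial values.*

*Proof.* Fix an integer $R$ and deterministic $z_0,z_0'$ at distance $\varrho\in(0,1]$. Let $\tau\le T$ be the first time at which one of the following is at least $R$:

- $\varrho^{-1}\big(|z_t-z'_t|+\int_0^t|v-v'|\big)$;
- for either solution, $|J_t|$, $|J_t^{-1}|$, $\bar L_t$, or some $(|\varphi^l_t|+|a^l_t|)^{-1}$.

Up to $\tau$, all these processes are adapted, and (R3) allows us to use Itô calculus. In this proof, $O(\cdot)$ refers to the supremum over $[0,\tau]$, in every $L^k(\Omega)$, with constants depending on $R$ and $k$.

The symmetric semimartingale local time of $\varphi^l$ is $\Lambda^l=\int|a^l|^2dL^l$. Tanaka's formula reads
$$\Lambda^l_t=|\varphi^l_t|-|\varphi^l_0|-\int_0^tv^l\,d\varphi^l.$$
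Subtract the formulas for the two solutions. The boundary and drift terms differ by $O(\varrho)$. The difference of the martingale terms has quadratic variation at most $C\int(|v-v'|^2+|z-z'|^2)\,dt\le C\varrho$. Hence
$$\Lambda'^l-\Lambda^l=O(\varrho^{1/2}).$$

The last term of (4.2) equals $\sum_lP_l(z)J\,d\Lambda^l$, where $P_l=2V_l\nabla q_l/(q_l^2+|\nabla q_lW|^2)$. Before $\tau$, the denominator is bounded below, so we may treat $P_l$ as a $C_b^\infty$ function. Apply Itô's formula to $J^{-1}J'$. The coefficients of $dt$ are bounded by $C(|z-z'|+|v-v'|)$, and those of $dB$ by $C|z-z'|$. Therefore
$$J^{-1}J'=\mathrm{Id}+O(\varrho)+\sum_l\int Q_l\,d(\Lambda'^l-\Lambda^l),\qquad Q_l=J^{-1}P_l(z)J'.$$
Each $Q_l$ is a bounded semimartingale with bounded quadratic variation, whose finite variation part has bounded total variation. Integration by parts and the Burkholder–Davis–Gundy inequality show that the last sum is $O(\varrho^{1/2})$. Thus $J'-J=O(\varrho^{1/2})$.

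By the Borel–Cantelli lemma, almost surely, for each $R$ and all large $j$, we have $|J'_\tau-J_\tau|\le2^{-j\kappa}$ for all neighbors $z_0,z_0'\in2^{-j}\mathbb Z^{2N}$ of norm at most $R$. In a small cube around a noncharacteristic initial value, Proposition 4.1 gives $\tau=T$ for all pairs once $R$ is large. Since $J_T$ is continuous there, dyadic chaining concludes the proof. ∎

### 4.3 The support of the local time

**Proposition 4.3.** *Fix $z_0$. Almost surely, if the solution from $z_0$ is noncharacteristic, then every zero of $\varphi^l$ in $(0,T)$ lies in the support of $dL^l$.*

*Proof.* For rational $s\in(0,T)$, let $\tau=\inf\{t\ge s:q_l(\bar z_t)=0\}\wedge T$. Apply Lemma 3.3 with $\nu'\in(\nu,\theta)$ and $e=a^l_\tau/|a^l_\tau|$, taking a fixed unit vector if $a^l_\tau=0$.

Suppose that the solution is noncharacteristic and that $\tau<T$. For small $\delta$ and $t\le\delta$, the inequality $|e\cdot B_{\tau,\tau+t}|\le\delta^{\nu'}$ implies
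$$|\varphi^l_{\tau+t}|\le r:=2A\delta^{\nu'}\le\delta^\nu.$$
By Lemma 3.3 and (3.3), there are $c_0>0$ and a sequence $\delta\to0$ along which
$$L^l([\tau,\tau+\delta],0)\ge c_0\delta^{1-H}-C\delta^{1-H+\kappa_2}>0.$$
So $\tau$ lies in the support. Every zero in $(0,T)$ is a limit of such times $\tau$. ∎

## 5 The shooting problem

### 5.1 Proof of Theorem 1.3

The maximality condition in (1.1) is equivalent to $u^k=\frac12(v^{k,+}+v^{k,-})$, where the $v^{k,\pm}$ satisfy (4.1) with $q_{k,\pm}=\psi_k\pm\lambda$. Thus (1.1) is a switched equation with
$$V_{k,\pm}=\tfrac12\big(b_k(x^i),-\nabla b_k(x^i)^\top p^i\big)_{i\le M}.$$
The $(i,j)$ entry of $\nabla\psi_kW$ is $M^{-1}p^i\cdot[\sigma_j,b_k](x^i)$, so the two meanings of "noncharacteristic" agree.

To obtain bounded coefficients, cut them off outside a ball of integer radius that contains the given noncharacteristic extremal in its interior. Solutions of the truncated equation with nearby parameters stay in that ball, so they are extremals. A second extremal with the same initial value agrees with the first until it exits the ball, and hence never exits.

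There are countably many cutoffs. Therefore all conclusions of Section 4 about noncharacteristic solutions hold for (1.1). Propositions 4.1 and 4.2 give the theorem, the zero sets being null by Proposition 3.2. ∎

### 5.2 Proof of Theorem 1.4

**Step 1: Backward shooting.** Since $\nabla h$ is surjective, the terminal conditions define an $N$-dimensional submanifold
$$\mathcal M=\Big\{z:\ \sum_ih(x^i)=0,\ \ p^i=-\nabla g(x^i)+\nabla h(x^i)^\top\mathfrak p\ \text{ for all }i\text{ and some }\mathfrak p\Big\}.$$
Cover it by countably many charts, and fix one of them, $\chi:\mathbb R^N\to\mathcal M$. If a noncharacteristic extremal ends at $\chi(\zeta)$, let $G(\zeta)$ be its state component at time $0$.

The reversed noise is an fBm. By (R3) and Proposition 4.1, $G$ is $C^1$ on an open set. Zeros of $F$ with endpoint in this chart correspond to solutions of $G(\zeta)=\mathbf x_0$. At such a zero, $\nabla F$ is singular exactly when $J_T$ maps a nonzero vector $(0,\delta p)$ to a tangent vector of $\mathcal M$. This is also the condition for $\nabla G$ to be singular.

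For rational $\epsilon\in(0,T)$, call the extremal *$\epsilon$-bad* if $\nabla G$ is singular, or if some $\varphi^l$ has a zero in $(\epsilon,T)$ outside the support of $dL^l$. We show that almost surely no zero of $F$ is $\epsilon$-bad.

Let $\mathcal N_\epsilon$ be the set of $\zeta$ whose backward solution on $[\epsilon,T]$ is noncharacteristic and has such an unsupported zero. By Proposition 4.3 and Fubini's theorem, $\mathcal N_\epsilon$ is Lebesgue null almost surely. The sets of pairs $(B,\zeta)$ used here and below are Borel, as one sees using $\bar z$. Their projections are analytic, hence measurable after completion.

**Step 2: Case (D).** If an $\epsilon$-bad zero exists, then
$$\mathbf x_0\in G(\mathcal N_\epsilon)\cup G(\{\det\nabla G=0\}).$$
The first set is null because $G$ is locally Lipschitz. The second is null by Sard's theorem for $C^1$ maps between spaces of equal dimension. Both depend only on $B$, while $\mathbf x_0$ is independent of $B$ and has a density. So this event has probability zero.

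**Step 3: Case (H), moving the initial state with the noise.** We adapt the bracket argument of [CF]. Consider a noncharacteristic extremal with initial state $\mathbf x_0$. If $z_T$ is held fixed, (4.3) shows that the derivative of $z_0$ along a shift $\pi$ is
$$-\int_0^TJ_t^{-1}W(z_t)\,d\pi_t.$$
We claim that the state components of these vectors span $\mathbb R^N$ as $\dot\pi$ ranges over $C_c^\infty((0,\epsilon))$.

Otherwise, there is a covector $\eta_0=(\eta,0)\ne0$ such that $\eta_t=\eta_0J_t^{-1}$ annihilates every $W_j(z_t)$ on $[0,\epsilon]$. The zero sets of the $\varphi^l$ are closed and null. So there are intervals $I_k\subset(0,\epsilon)$, tending to $0$, that avoid them. After passing to a subsequence, $u$ equals the same $\bar u\in\{-1,0,1\}^m$ on every $I_k$. Let $\bar V$ be the drift of (1.1) for this control value.

On $I_k$ the local times are constant. For a smooth field $X$, (4.2) therefore gives
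$$d\big(\eta_tX(z_t)\big)=\eta_t[\bar V,X](z_t)\,dt+\sum_j\eta_t[W_j,X](z_t)\,d\mathbf B^j_t.$$
Suppose that $\eta_tX(z_t)$ vanishes on $I_k$. By true roughness (Lemma 3.1), so do the rough integrands and their Gubinelli derivatives. The drift integrand then vanishes too. By induction, $\eta_t$ annihilates on $I_k$ all iterated brackets of the $W_j$ with $\bar V$ and the noise fields.

Letting $k\to\infty$, we see that $\eta_0$ annihilates these brackets at $z_0$. All the fields project to the state space, and projection preserves brackets. By (H), the projected brackets span each factor $\mathbb R^n$ of $\mathbb R^N$. Hence $\eta=0$, a contradiction.

**Step 4: Case (H), Sard's theorem.** Let $G(\zeta,c)$ be the backward map for the noise $B+c\cdot\pi$. By Step 3, at each zero we can choose $\pi=(\pi_1,\dots,\pi_N)$ from a fixed countable family, with derivatives supported in $(0,\epsilon)$, so that $\partial_cG(\zeta,0)$ is invertible.

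Fix one such tuple. Let $\mathfrak B$ be the set of noise paths that have an $\epsilon$-bad zero at which $\partial_cG$ is invertible. It suffices to prove $\mathbb P(\mathfrak B)=0$.

For almost every $B$, the map $(\zeta,c)\mapsto G(\zeta,c)$ is $C^1$. By the implicit function theorem, the set $\{G=\mathbf x_0,\ \det\partial_cG\ne0\}$ is a countable union of $C^1$ graphs $c=c(\zeta)$, with
$$\nabla c=-(\partial_cG)^{-1}\partial_\zeta G.$$
The backward solution on $[\epsilon,T]$ does not depend on $c$. Thus, if $B+c\cdot\pi\in\mathfrak B$, then for one of these graphs $c$ is either a critical value or the image of a point of $\mathcal N_\epsilon$. As in Step 2, such $c$ form a null set.

By Fubini's theorem, $\mathbb P(B+c\cdot\pi\in\mathfrak B)=0$ for some deterministic $c$. Fact (F3) gives $\mathbb P(\mathfrak B)=0$.

**Step 5: Conclusion.** Almost surely, no zero is $\epsilon$-bad for any chart or rational $\epsilon$. So $\nabla F$ is invertible at each zero. Since $F$ is $C^{1,\kappa}$, a Newton step from distance $\varrho$ lands at distance $O(\varrho^{1+\kappa})$. This proves the first assertion.

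Moreover, $S_k$ is the union of the supports of $dL^{k,+}$ and $dL^{k,-}$. These measures have no atoms, so $S_k$ has no isolated points. It is compact and null, hence empty or a Cantor set.

If an open interval $I$ meets $S_k$, then one of the two measures charges $I$. The mass distribution principle and (3.2) give $\dim(S_k\cap I)\ge1-H$, and Proposition 3.2 gives the reverse inequality. Finally, the corresponding $L(I,y)$ is positive for all small $|y|$. That switching function therefore takes both signs on $I$, and $u^k$ is not a.e. constant there. ∎

### 5.3 Proof of Corollary 1.5

Give $\mathcal U=L^\infty([0,T],U)$ the weak-$*$ topology, which is compact and metrizable. For one sample, let $x^u$ be the state and $p^u$ the adjoint with $p^u_T=-\nabla g(x^u_T)$.

The adjoint is expressed through the Jacobian flow of the cost-augmented state. So (2.2) and (R2) show that $u\mapsto(x^u,p^u)$ is continuous in the supremum norm. The Jacobian bounds of [L, Section 3.4] do not depend on $u$ and are integrable by [CLL]. Thus $\mathbb E\sup_u\|p^u\|_\infty<\infty$.

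The strong law of large numbers in $C(\mathcal U\times[0,T])$ now applies to the cost without its fuel term, and to
$$\Psi_k(u,t)=p^u_t\cdot b_k(x^u_t),\qquad\Xi_k(u,t)=1\wedge\sum_j|p^u_t\cdot[\sigma_j,b_k](x^u_t)|.$$
The fuel term is lower semicontinuous and common to all the problems. Hence minimizers exist, and almost surely every limit point of sampled minimizers is optimal for (OCP). In particular, for large $M$ no sampled minimizer is a constant in $\{-1,0,1\}^m$.

The smooth part of the sampled cost has gradient $-(\psi_k(z_t))_k$, and the fuel term is convex. So each sampled minimizer satisfies (1.1).

By hypothesis, the continuous function $\big||\mathbb E\Psi_k|-\lambda\big|+\mathbb E\Xi_k$ is positive for all $t$ at every optimal control of (OCP). By compactness and uniform convergence, its empirical version is positive along every sampled minimizer when $M$ is large. These extremals are therefore noncharacteristic and give zeros of $F$.

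If all their switching sets were empty, the control would be a constant in $\{-1,0,1\}^m$. Theorem 1.4 concludes the proof. ∎

## 6 Examples

**Spacecraft stabilization.** In the open-loop example of [L, Section 5], the noise is Brownian, $b_k$ is a nonzero multiple of the basis vector $e_k$, and $\sigma_j(x)=0.4\,x_je_j$. Impose $u\in[-1,1]^3$, and replace the quadratic control cost by $\lambda|u|_1$ with $\lambda>0$.

Then $[\sigma_k,b_k]=-0.4\,b_k$, so (1.2) holds. No coordinate of $x_0$ vanishes, so (H) holds. Since $p_T=0$, the control is zero near $T$. Hence, almost surely and at every zero of $F$, *each actuator that is used at all switches on a Cantor set of dimension $1/2$*. Newton's method converges locally with every order below $3/2$.

**One switch before sampling.** Take $dx=u\,dt+x\,d\mathbf B$, $x_0=1$, $f=0$, $g(x)=x$, and $1<\lambda<e^{T^{2H}/2}$. Then
$$p_t=-e^{B_T-B_t},\qquad\mathbb Ep_t=-e^{(T-t)^{2H}/2}.$$
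The optimal control of (OCP) equals $-1$ until time $T-(2\log\lambda)^{1/(2H)}$, and $0$ afterwards.

In the sampled problem, $\psi(z_T)=-1>-\lambda$, while $\psi(z_0)<-\lambda$ for all large $M$, almost surely. Conditions (1.2) and (H) hold. The single switch is therefore replaced by a Cantor set of dimension $1-H$ for all large $M$.

**Sharpness of the Brownian exponent.** Keep these dynamics, and take $H=1/2$, $M=1$, $\lambda>0$ and $g(x)=x^2/2$. For $p_0>0$,
$$F(p_0)=p_0e^{-B_T}+e^{B_T}\Big(1+\int_0^Te^{-B_t}\mathbf 1_{\{B_t<\log(p_0/\lambda)\}}dt\Big).$$
If $\ell$ is the local time of $B$ on $[0,T]$, then
$$F'(p_0)=e^{-B_T}+\lambda p_0^{-2}e^{B_T}\,\ell\big(\log(p_0/\lambda)\big).$$
The quadratic variation of $\ell$ in the space variable is $4\int\ell(y)\,dy$ [RY, Chapter VI], which is positive near $0$. So, almost surely, $F$ is not $C^{1,\kappa}$ near $p_0=\lambda$ for any $\kappa>1/2$.

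## 7 Conclusion and outlook

Under the assumptions of Theorem 1.4, a nonconstant noncharacteristic solution of the sampled shooting problem cannot be described by a list of switching times. The initial adjoint remains a good unknown, because the shooting function is differentiable and its zeros are regular.

Three questions remain open. First, our exponent for $H\ne1/2$ is small, and the regularity of fractional local time suggests that the threshold is $(1-H)/(2H)$. Second, we do not control the size of Newton's basin as $M\to\infty$. Third, our results concern continuous time. Automatic differentiation of a discretized sign function omits the last term of (4.2), and convergent approximations of that term remain to be analyzed.
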